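\documentclass[envcountsame,runningheads,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{result}{Result}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\last}{\mathrm{last}}

\begin{document}
\mainmatter
\title{One Ranking Attains the Optimal Fairness Ratio for Every Committee Size and Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Ranking Attains the Optimal Fairness Ratio}
\institute{}
\maketitle

\begin{abstract}
In metric voting, agents rank the alternatives by distance in an unknown metric space, and a rule must decide from the rankings alone. The \emph{distortion} of a rule is its worst-case approximation ratio for the total cost. Its \emph{fairness ratio} is its worst-case approximation ratio for the sum of the $k$ largest agent costs, over all $k$. When the outcome is a committee, both depend on how an agent combines her distances to the members. Known methods handle the sum of the distances and the $q$-th smallest distance, and each is tied to its own cost function. We give a deterministic polynomial-time rule that is told neither the cost function nor the committee size, and outputs one ranking. For every $\ell$, the first $\ell$ alternatives form a committee with the following guarantees. If all agents use the same symmetric norm, or all use the $q$-th smallest distance for some $q>\ell/2$, the fairness ratio is 3. If all use the same ordered weighted average, with positive weight on the farthest member, the fairness ratio is an explicit function of the weights. If each agent uses her own normalized symmetric norm, the distortion is 3 and the fairness ratio is $\max\{3,5-4/\ell\}$. In all three cases no rule has a smaller worst-case fairness ratio, even if it is randomized and knows the cost functions.
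\end{abstract}

\section{Introduction}\label{sec:intro}
A social choice rule turns the rankings of a group of agents into a collective decision. Rankings leave out the strength of preferences, and the distortion framework \cite{PR06} measures how much is lost as a result. In its metric version \cite{ABEPS18}, agents and alternatives are points of a hidden metric space and costs are distances. The \emph{distortion} of a rule is the largest factor by which the total cost of its choice can exceed the optimum. For deterministic rules that choose one winner, the best possible distortion is 3 \cite{ABEPS18,GHS20,KK22}.

A low total cost may conceal high costs for a few agents. The \emph{fairness ratio} \cite{GKM17} therefore asks one outcome to approximate the sum of the $k$ largest costs for every $k$. Such an outcome approximates every symmetric norm of the agents' costs. Goel, Hulett and Krishnaswamy \cite{GHK18} proved that the fairness ratio exceeds the distortion by at most 2. Gkatzelis, Halpern and Shah \cite{GHS20} later found a single-winner rule for which both equal 3. With one winner, then, the designer does not have to decide how agents should be weighed against each other.

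Choosing a committee of $\ell$ alternatives raises a second modelling question: how does one agent weigh the members against each other? She may care about their average distance, about the most objectionable member, about the member who casts the deciding vote, or mostly about the few members closest to her. Her ballot does not say which, and other agents may think differently.

Two cost functions have received most of the attention. For the sum of the distances, applying a single-winner rule $\ell$ times preserves its distortion \cite{GHK18}. Together with \cite{GHS20}, this gives distortion at most 3 and fairness ratio at most 5. For the distance to the $q$-th closest member, with $q>\ell/2$, Caragiannis, Shah and Voudouris \cite{CSV22} obtain distortion 3 by running a single-winner rule on the set of all committees. The first argument needs the cost to be linear. The second needs each ballot to determine a ranking of the committees, and the resulting rule depends on $q$. Neither property holds for the Euclidean norm of the distances, or for the average distance to the farther half of the committee.

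One might expect each cost function to call for its own rule. The aim of this paper is to show that, for the fairness ratio, broad families of cost functions share one exactly optimal rule. That rule does not even need to know the committee size.

\subsection{Our Results}
We call the function that an agent applies to her $\ell$ distances her \emph{aggregator}. Aggregators are scaled so that a committee whose members are all at distance 1 costs 1. Our rule, \emph{Prefix Trading}, is deterministic, runs in polynomial time and reads only the ballots. It outputs a ranking $c_1,\dots,c_m$, and its committee of size $\ell$ is $\{c_1,\dots,c_\ell\}$.

Optimality always refers to the worst case over all elections, with any numbers of agents and alternatives. Our lower bounds on the fairness ratio apply to randomized rules that know $\ell$ and the aggregators.

\emph{The proofs are collected in Appendix~\ref{app:proofs}.}

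\subsubsection{One Ranking for All Committee Sizes}
All our upper bounds come from one combinatorial property. At every cut of the ranking, a single matching of the agents compares everything above the cut with everything below it.

\begin{result}[Theorem~\ref{thm:ranking}]
For every $\ell$ there is a permutation $\pi$ of the agents with the following property. For each agent $v$, some alternative is ranked weakly below all of $c_1,\dots,c_\ell$ by $v$, and weakly above all of $c_\ell,\dots,c_m$ by $\pi(v)$.
\end{result}

\subsubsection{Fairness for a Shared Aggregator}
Suppose first that all agents use the same aggregator.

\begin{result}[Corollary~\ref{cor:norms}]
For every symmetric norm, and for the $q$-th smallest distance with $q>\ell/2$, Prefix Trading has fairness ratio 3. This is optimal.
\end{result}

An \emph{ordered weighted average} (OWA) puts weight $w_j$ on the $j$-th closest member. If the weights favor the closer members, the aggregator is not a norm and the optimal ratio may be much larger than 3. We determine this ratio, and the same ranking attains it.

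\begin{result}[Theorem~\ref{thm:owa}]
For every OWA with $w_\ell>0$, the optimal fairness ratio is an explicit number $R(w)$, and Prefix Trading attains it.
\end{result}

For example, with weights proportional to $1,\frac12,\dots,\frac1\ell$ and $\ell$ even, the optimum is $1+H_\ell/(H_\ell-H_{\ell/2})=\log_2\ell+O(1)$, where $H_n$ is the $n$-th harmonic number. For all remaining aggregators (Definition~\ref{def:agg}) we prove approximate optimality.

\begin{result}[Theorem~\ref{thm:general}]
Let $\gamma(f)=\min_{x\in[0,1]^\ell}\big(f(x)+f(\one-x)\big)$. A bounded fairness ratio is possible for the aggregator $f$ if and only if $\gamma(f)>0$. In that case the ratio of Prefix Trading is at most twice the optimum plus 1, and for an OWA it is at most the optimum plus 1.
\end{result}

\subsubsection{Distortion and Fairness for Private Aggregators}
Now let each agent have her own aggregator, unknown to the rule.

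\begin{result}[Theorems~\ref{thm:privdist} and~\ref{thm:privfair}]
If every agent uses her own symmetric norm, Prefix Trading has distortion 3 and fairness ratio $\max\{3,5-4/\ell\}$. The distortion is optimal among deterministic rules, and the fairness ratio is optimal among all rules.
\end{result}

As $\ell$ grows, the additive gap of 2 from \cite{GHK18} thus reappears as a gap between the two \emph{optimal} values for deterministic rules.

\subsection{Related Literature}
The fairness ratio is due to Goel, Krishnaswamy and Munagala \cite{GKM17}. It was extended to committees with additive costs in \cite{GHK18}, which is our starting point, and it has also been studied for matchings \cite{HR25}. For one winner, randomization lowers the distortion below 3 \cite{CRWW24}, and indeed to at most $2.1248$ \cite{CFHRWY26}. In contrast, it does not lower the fairness ratio in any of the cases that we solve exactly.

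For the $q$-th smallest distance, the optimal distortion is unbounded if $q\le\ell/3$, linear in the number of agents if $\ell/3<q\le\ell/2$, and 3 for deterministic rules if $q>\ell/2$ \cite{CSV22}. Kizilkaya and Kempe \cite{KK22} achieve the last bound in polynomial time. The reduction of \cite{CSV22}, combined with \cite{GHS20}, also gives fairness ratio 3 for each fixed $q>\ell/2$. For these costs, our contribution is that one nested family of committees serves all such $q$ and $\ell$. For additive costs on the line, see Babashah et al.\ \cite{BKSS24}.

Kizilkaya, Aggarwal and Micha \cite{KAM26} study the metric distortion of rules that output rankings, where each agent assigns weights to the \emph{positions of the output}. They obtain distortion 3 when the weights are known or shared, and $\Theta(m)$ when the weights are normalized but private. Their costs are linear in the distances. Ours are generally nonlinear and treat the members of a committee symmetrically. Our Theorem~\ref{thm:privdist} is similar in form to their Lemma~7, which concerns one position.

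When distances are known, Han, Jerrett and Anshelevich \cite{HJA23} approximate several sums of largest costs at once with one winner. Han and Anshelevich \cite{HA25} do the same for committees, with objectives built from sums and maxima. Gruszecki and Anshelevich \cite{GA26} study strategyproof mechanisms for a mixture of sum-type and max-type agents. OWAs were brought to committee selection by Skowron, Faliszewski and Lang \cite{SFL16}. Latifian, Nilipour and Voudouris \cite{LNV26} study distortion for norm-based utilities under threshold approval ballots.

Our technique builds on the following ideas. For $\ell=1$, Theorem~\ref{thm:ranking} is the existence of a plurality matching \cite{GHS20}, of which Plurality Veto \cite{KK22} gives a short proof. The link between such matchings and veto procedures is developed in \cite{KK23}. Comparing two alternatives through an intermediate alternative and a matched pair of agents comes from Munagala and Wang \cite{MW19} and Kempe \cite{Kem20}. Exchanging objects along cycles is classical \cite{SS74}, and our loop resembles envy-cycle elimination \cite{LMMS04}. The new step is to exchange growing prefixes of ballots and to carry one matching from round to round.

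\section{Preliminaries}
\subsection{Social Choice Rules}
There is a set $\V$ of $N$ agents and a set $\cc$ of $m$ alternatives. An \emph{instance} gives each agent $v$ a strict ranking $\succ_v$ of $\cc$. We write $c\succeq_v c'$ if $c\succ_v c'$ or $c=c'$. A \emph{committee} is a set of $\ell$ alternatives, where $1\le\ell\le m$. An \emph{$\ell$-winner rule} maps each instance to a committee or, if it is randomized, to a distribution over committees.

\subsection{Metric Costs}
By a \emph{metric} we mean a pseudometric $d$ on $\V\cup\cc$, so different points may be at distance 0. It is \emph{consistent} with an instance if $c\succ_v c'$ implies $d(v,c)\le d(v,c')$. We write $\one$ for the all-ones vector and compare vectors coordinatewise.

\begin{definition}\label{def:agg}
An \emph{aggregator} is a function $f:\R_{\ge0}^\ell\to\R_{\ge0}$ such that
\begin{enumerate}
\item $f$ is nondecreasing and invariant under permutations of the coordinates;
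\item $f(\one)=1$, and $f(tx)=tf(x)$ for all $t\ge0$;
\item $f(x+t\one)\le f(x)+t$ for all $t\ge0$.
\end{enumerate}
\end{definition}

An agent $v$ with aggregator $f_v$ has cost $\cost_v(S)=f_v\big((d(v,c))_{c\in S}\big)$ for a committee $S$. We use two families of aggregators.
\begin{itemize}
\item \textbf{Symmetric norms}: norms on $\R^\ell$ that are invariant under permutations and sign changes, scaled so that $f(\one)=1$. These include the scaled $p$-norms and the average of the $j$ largest coordinates. The mean gives the model of \cite{GHK18}.
\item \textbf{OWAs}: $f(x)=\sum_j w_jx_{(j)}$, where $x_{(1)}\le\dots\le x_{(\ell)}$ are the sorted coordinates and the weights are nonnegative with sum 1. Setting $w_q=1$ gives the model of \cite{CSV22}.
\end{itemize}

Every such norm is at least the mean of the coordinates, as one sees by averaging over all permutations. For an OWA, let $\omega(n)=w_{\ell-n+1}+\dots+w_\ell$ be the weight on the $n$ farthest members. Then $\omega$ is nondecreasing, $\omega(0)=0$, $\omega(\ell)=1$, and
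\begin{equation}\label{eq:layers}
f(x)=\int_0^\infty\omega\big(\#\{i:x_i>\lambda\}\big)\,d\lambda .
\end{equation}
The integral is unchanged if $>$ is replaced by $\ge$.

\subsection{Distortion and Fairness}
Let $\phi_k(S)$ be the sum of the $k$ largest of the values $\cost_v(S)$, $v\in\V$. The \emph{fairness ratio} of a rule is the least $\beta\in[1,\infty]$ such that its output $S$ satisfies
\[
\mathbb{E}[\phi_k(S)]\le\beta\,\phi_k(T)
\]
for every instance, every consistent metric, every committee $T$ and every $k\le N$. (The ratio is infinite if no finite $\beta$ works.) The \emph{distortion} is defined in the same way with $k=N$ only. For a \emph{shared} aggregator, all the $f_v$ equal one fixed $f$. For \emph{private} aggregators, the inequality must hold for every choice of the $f_v$ from the stated family.

We use Ky Fan's dominance theorem \cite[Chapter~IV]{Bha97}. Let $a$ and $b$ be nonnegative vectors of equal length. If for every $j$ the sum of the $j$ largest entries of $a$ is at most the corresponding sum for $b$, then $\|a\|\le\|b\|$ for every symmetric norm. In particular, a deterministic rule with fairness ratio $\beta$ approximates every symmetric norm of the agents' costs within a factor $\beta$.

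\section{One Ranking for All Committee Sizes}\label{sec:ranking}
An alternative $c$ has a \emph{plurality matching} if there is a permutation $\pi$ of $\V$ such that each $v$ ranks $c$ weakly above the first choice of $\pi(v)$. Such an alternative always exists and has fairness ratio at most 3 \cite{GHS20}. Choosing one repeatedly, however, does not guarantee a ratio of 3 for committees.

\begin{example}
Consider three agents with rankings
\begin{align*}
v_0&:\ t_1\succ t_2\succ a_1\succ b\succ a_2,\\
v_1&:\ a_1\succ a_2\succ t_1\succ t_2\succ b,\\
v_2&:\ b\succ t_1\succ t_2\succ a_1\succ a_2.
\end{align*}
The permutation sending $(v_0,v_1,v_2)$ to $(v_2,v_0,v_1)$ is a plurality matching for $a_1$. Once $a_1$ is removed, the permutation sending them to $(v_1,v_2,v_0)$ is one for $b$. On the line, put $a_1,a_2$ at $-2$, $v_1$ at $-1$, $v_0,t_1,t_2$ at $0$, $v_2$ at $1$ and $b$ at $2$. If each agent pays her distance to the farthest member, then $\{a_1,b\}$ has total cost 8 while $\{t_1,t_2\}$ has total cost 2.
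\end{example}

The two winners are justified by different matchings, and they harm different agents. Our rule maintains one matching for all the winners so far.

\subsection{The Prefix Trading Rule}
The rule elects the alternatives one at a time. At any moment, the \emph{prefix} $B_u$ of agent $u$ is the initial segment of her ranking that ends with her favorite unelected alternative. Elected alternatives are not deleted from the ballots, so prefixes only grow.

Each agent $v$ \emph{holds} one prefix $B_{\pi(v)}$, where $\pi$ is a permutation of $\V$ that starts as the identity. Let $\last_v(B)$ be the member of $B$ that $v$ ranks lowest. The \emph{threshold} of $v$ is $\tau_v=\last_v(B_{\pi(v)})$. She \emph{objects} to a prefix $B$ if $\tau_v\succ_v\last_v(B)$. Round $\ell=1,\dots,m$ consists of three steps.
\begin{enumerate}
\item \textbf{Trade.} While each of the $N$ prefixes has an objector, find a cycle of agents in which each objects to the prefix held by the next. Give each of them that prefix.
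\item \textbf{Elect.} Take a prefix $B_u$ to which nobody objects. Let $c_\ell$ be its unique unelected member, and record $\pi_\ell=\pi$.
\item \textbf{Extend.} Mark $c_\ell$ as elected. If $\ell<m$, update the prefixes without changing who holds them.
\end{enumerate}
Any remaining choices can be made in a fixed order. We write $S_\ell=\{c_1,\dots,c_\ell\}$.

\begin{theorem}\label{thm:ranking}
Prefix Trading is well defined and runs in time $O(N^3m)$. For every $\ell$ and every agent $v$, there is an alternative $b$ such that
\[
c_i\succeq_v b\ \text{ for all } i\le\ell,\qquad\text{and}\qquad b\succeq_{\pi_\ell(v)}c_j\ \text{ for all } j\ge\ell .
\]
\end{theorem}

\subsection{From Rankings to Distances}\label{sec:notation}
The following notation is used in all the upper bounds. Fix $\ell$ and a consistent metric $d$. Write $S=S_\ell$ and $\pi=\pi_\ell$, and let $\mu_v=\min_{j\ge\ell}d(v,c_j)$ for each agent $v$. Given a committee $T$, list $S=\{s_1,\dots,s_\ell\}$ and $T=\{t_1,\dots,t_\ell\}$ so that for each $i$ either $t_i=s_i$ or $t_i\notin S$. For an agent $v$ and her partner $u=\pi(v)$, set
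\[
\delta=d(v,u),\qquad x_i=d(u,t_i),\qquad y_i=d(v,s_i),\qquad z_i=d(v,t_i).
\]
Thus $\cost_u(T)=f_u(x)$, $\cost_v(S)=f_v(y)$ and $\cost_v(T)=f_v(z)$.

\begin{lemma}\label{lem:metric}
For every committee $T$ and every agent $v$:
\begin{enumerate}
\item[(a)] $y\le(\delta+\mu_u)\one$;
\item[(b)] $y\le x+\delta\one$;
\item[(c)] $y\le z+(\delta+\mu_u-\mu_v)\one$, and $\delta+\mu_u-\mu_v\ge0$.
\end{enumerate}
\end{lemma}

These bounds hold in each coordinate, which is why the rule can ignore the aggregators.

\section{Fairness for a Shared Aggregator}\label{sec:shared}
Suppose two agents are at distance 1 and a committee lies on the segment between them. The least total cost that they can have is
\[
\gamma(f)=\min_{x\in[0,1]^\ell}\big(f(x)+f(\one-x)\big).
\]
The minimum exists because Definition~\ref{def:agg} makes $f$ Lipschitz. Taking $x=0$ shows that $\gamma(f)\le1$. This parameter determines the optimal fairness ratio up to a constant factor.

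\begin{theorem}\label{thm:general}
Let all agents share an aggregator $f$, and let $\gamma=\gamma(f)$. With the convention $1/0=\infty$:
\begin{enumerate}
\item Prefix Trading has fairness ratio at most $1+2/\gamma$.
\item Every rule, possibly randomized, has fairness ratio at least $\max\{3,1/\gamma\}$.
\item If $f$ is an OWA, then $\gamma=\min_{0\le n\le\ell}\big(\omega(n)+\omega(\ell-n)\big)$, and every rule, possibly randomized, has fairness ratio at least $2/\gamma$.
\end{enumerate}
\end{theorem}

The upper and lower bounds meet when $\gamma=1$.

\begin{corollary}\label{cor:norms}
Let the shared aggregator be a symmetric norm, or the $q$-th smallest distance with $q>\ell/2$. Then Prefix Trading has fairness ratio 3, and no rule has a smaller one.
\end{corollary}

So the one committee $S_\ell$ is a 3-approximation for every objective formed by applying a symmetric norm over the members and then a symmetric norm over the agents.

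\subsection{Exact Bounds for Ordered Weighted Averages}
For an OWA with $0<\gamma<1$, Theorem~\ref{thm:general} leaves an additive gap of up to 1. We close it whenever $w_\ell>0$. For nonnegative integers with $h+p+r\le\ell$ and $n\le\ell$, define the triples
\begin{align*}
P(h,p,r)&=\big(\,\omega(h+p+r),\ \ \omega(\ell-h-p)+\omega(r),\ \ \omega(\ell-p)+\omega(h+r)\,\big),\\
Q(n)&=\big(\,\omega(n),\ \ \omega(\ell-n),\ \ 1\,\big).
\end{align*}
Let $R(w)$ be the maximum of $Y/\max\{X,Z\}$ over all triples $(X,Z,Y)$ of the form
\begin{equation}\label{eq:families}
aP(h,p,r)+bQ(n)\ \text{ with } n\le h,\qquad\text{or}\qquad aP(h,p,r)+bP(h,0,0),
\end{equation}
where $a,b\ge0$ and $a+b=1$. Each of these triples has $X+Z\ge\gamma\ge w_\ell$, so $R(w)$ is finite.

\begin{theorem}\label{thm:owa}
Let all agents share an OWA with $w_\ell>0$. Then Prefix Trading has fairness ratio $R(w)$, and no rule, possibly randomized, has a smaller one.
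\end{theorem}

Each triple in \eqref{eq:families} equals $(\cost_u(T),\cost_v(T),\cost_v(S))$ for two agents on a line, where $S$ is a favorite committee of $u$. When copies of $u$ form an overwhelming majority, a rule with bounded distortion must almost always choose $S$. This gives the lower bound. For the upper bound, we use \eqref{eq:layers} to split the costs of every matched pair into layers. We then show that no mixture of layers is worse than one of these two-agent configurations.

\subsection{Calculating the Optimal Ratio}
There are $O(\ell^4)$ segments in \eqref{eq:families}. Along each, the ratios $Y/X$ and $Y/Z$ are monotone where they are defined. The maximum is therefore attained at an endpoint or where $X=Z$, and $R(w)$ can be computed with $O(\ell^4)$ arithmetic operations. For nonincreasing weights and even $\ell$ there is a closed form.

\begin{corollary}\label{cor:concave}
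If $\ell$ is even and $w_1\ge\dots\ge w_\ell>0$, then
\[
R(w)=1+\frac{1}{w_{\ell/2+1}+\dots+w_\ell}.
\]
\end{corollary}

\section{Distortion and Fairness for Private Aggregators}\label{sec:private}
When aggregators differ, the quantity $f_v(x)$ that arises from Lemma~\ref{lem:metric}(b) need not be anybody's cost. For the total cost we can use part (c) instead, because the terms $\mu_u-\mu_v$ cancel around each cycle of $\pi$. This even lets us compare each agent with her own favorite committee.

\begin{theorem}\label{thm:privdist}
For arbitrary private aggregators and every consistent metric,
\[
\sum_{v\in\V}\Big(\cost_v(S_\ell)-\min_T\cost_v(T)\Big)\ \le\ \sum_{v\in\V}d(v,\pi_\ell(v))\ \le\ 2\min_{c\in\cc}\sum_{v\in\V}d(v,c).
\]
Prefix Trading has distortion 3 when every agent uses her own symmetric norm. The same holds when every agent $v$ uses the $q_v$-th smallest distance for her own $q_v>\ell/2$. In both settings no deterministic rule has smaller distortion.
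\end{theorem}

The lower bound here is a worst case over the aggregators. We do not claim that 3 is the optimal \emph{distortion} for each individual norm.

Private norms thus leave the distortion at its single-winner value. For $\ell\ge3$ they raise the fairness ratio.

\begin{theorem}\label{thm:privfair}
When every agent uses her own symmetric norm, Prefix Trading has fairness ratio $\max\{3,5-4/\ell\}$. No rule has a smaller one, even if it is randomized and knows the norms, and even if each norm is the mean or the maximum.
\end{theorem}

\section{Conclusion}
One ranking, computed from the ballots alone, attains the optimal fairness ratio for every committee size in three settings: a shared symmetric norm, a shared OWA with positive weight on the farthest member, and private symmetric norms. In these settings the worst case does not improve if a rule may randomize, may learn the cost functions, or may choose unrelated committees for different sizes.

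Two questions remain. For shared aggregators with $0<\gamma<1$ that are not covered by Theorem~\ref{thm:owa}, we know the optimal ratio only up to the gap in Theorem~\ref{thm:general}. We also do not know the optimal fairness ratio when the committee must obey further constraints, such as being a basis of a matroid.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The Ranking}
\begin{proof}[of Theorem~\ref{thm:ranking}]
Suppose every prefix has an objector. Draw an arc from $v$ to $v'$ whenever $v$ objects to the prefix held by $v'$. Every vertex has an incoming arc, and there are no loops. Hence there is a directed cycle, and the trade can be made.

A trade moves the threshold of each participant strictly down her ranking and leaves the other thresholds unchanged. Extending a prefix moves the threshold of its holder weakly down. So thresholds never move up, and there are at most $Nm$ trades in the whole run. Each prefix gains at most $m$ members, so the table of values $\last_v(B_u)$ can be maintained in total time $O(N^2m)$. Given this table, each trade and each election takes time $O(N^2)$.

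When $c_i$ is elected, it lies in a prefix to which nobody objects. At that moment $c_i\succeq_v\tau_v$ for every $v$, and this stays true because thresholds never move up. Now let $b$ be the threshold of $v$ during step 2 of round $\ell$. Then $c_i\succeq_v b$ for all $i\le\ell$. Also, $b$ lies in the current prefix of $u=\pi_\ell(v)$, which ends with the favorite of $u$ among $c_\ell,\dots,c_m$. Hence $b\succeq_u c_j$ for all $j\ge\ell$.
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:metric}]
With $b$ as in Theorem~\ref{thm:ranking},
\[
y_i\le d(v,b)\le\delta+d(u,b)\le\delta+\mu_u,
\]
which is (a). The triangle inequality gives $\mu_v\le\delta+\mu_u$. If $t_i=s_i$, then $y_i=z_i\le x_i+\delta$, so (b) and (c) hold in coordinate $i$. If $t_i\notin S$, then $x_i\ge\mu_u$ and $z_i\ge\mu_v$, so both follow from (a).
\qed\end{proof}

\subsection{Shared Aggregators}
\begin{proof}[of Theorem~\ref{thm:general}]
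\emph{Upper bound.} Assume $\gamma>0$ and use the notation of Sect.~\ref{sec:notation}. We claim that $\gamma\delta\le f(x)+f(z)$. This is clear if $\delta=0$. Otherwise let $x'_i=\min\{x_i/\delta,1\}$. Then $x\ge\delta x'$, and $z\ge\delta(\one-x')$ because $x_i+z_i\ge\delta$. The claim follows from monotonicity and homogeneity. By Lemma~\ref{lem:metric}(b),
\[
\cost_v(S)\le f(x)+\delta\le\Big(1+\frac1\gamma\Big)\cost_{\pi(v)}(T)+\frac1\gamma\,\cost_v(T).
\]
Sum this over the $k$ agents with the largest costs for $S$. Their partners are $k$ distinct agents, so $\phi_k(S)\le(1+2/\gamma)\phi_k(T)$.

\smallskip
\emph{The lower bound of 3.} Give each of $N$ agents her own block of $\ell$ alternatives, which she ranks first. A committee meets at most $\ell$ blocks. So for any rule there is an agent $v$ whose block is met with probability at most $\ell/N$. On the line, put $v$ at $-1$, her block at $0$, the other agents at $1$ and the other alternatives at $2$. This metric is consistent. The block of $v$ costs every agent 1, while a committee that misses it costs $v$ exactly 3. Taking $k=1$, the fairness ratio is at least $3(1-\ell/N)$. Now let $N\to\infty$.

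\smallskip
\emph{The lower bounds in terms of $\gamma$.} Fix $0\le x_1\le\dots\le x_\ell\le1$ and let $\eta=\max\{f(x),f(\one-x)\}$. We show that every rule has fairness ratio at least $1/\eta$.

For an integer $L>\ell$, take groups of agents $V_1,\dots,V_L$ with $|V_j|=L^{L-j}$, and disjoint blocks of alternatives $A_j=\{a_{j,1},\dots,a_{j,\ell}\}$. The agents in $V_j$ begin their ranking with $a_{j,\ell}\succ\dots\succ a_{j,1}$. They then list the other blocks in increasing order of index, each block in increasing order of the second index. For any rule, some block $A_i$ is met with probability at most $\ell/L$.

Take the segment $[0,1]$ and add two points, each at distance 1 from every other point. This is a metric space. For $j<i$, put $V_j$ and $A_j$ at $0$. Put $V_i$ at $1$ and each $a_{i,t}$ at $x_t$. For $j>i$, put $V_j$ at the first added point and $A_j$ at the second. This metric is consistent:
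\begin{itemize}
\item For $j<i$, the distances along the ranking of $V_j$ are zeros, then $x_1,\dots,x_\ell$, then ones.
\item For $V_i$, they are $1-x_\ell,\dots,1-x_1$, then ones.
\item For $j>i$, they all equal 1.
\end{itemize}
Let $k=|V_i|$. Under the committee $A_i$, the groups $V_1,\dots,V_i$ pay at most $\eta$ per agent. The later groups pay 1 per agent and contain at most $k/(L-1)$ agents. Thus $\phi_k(A_i)\le k(\eta+1/(L-1))$. A committee that misses $A_i$ costs every agent in $V_i$ exactly 1. The fairness ratio is therefore at least
\[
\frac{1-\ell/L}{\eta+1/(L-1)},
\]
which tends to $1/\eta$ as $L\to\infty$. If $x$ attains the minimum that defines $\gamma$, then $\eta\le\gamma$. This proves part 2.

For an OWA and $x\in[0,1]^\ell$, let $n(\lambda)=\#\{i:x_i>\lambda\}$. Exactly $\ell-n(\lambda)$ coordinates of $\one-x$ are at least $1-\lambda$. So \eqref{eq:layers} gives
\[
f(x)+f(\one-x)=\int_0^1\big(\omega(n(\lambda))+\omega(\ell-n(\lambda))\big)\,d\lambda .
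\]
Hence $\gamma\ge\min_n(\omega(n)+\omega(\ell-n))$, and vectors of zeros and ones give equality. Choose a minimizing $n\le\ell/2$. Let $x$ have $n$ zeros, $n$ ones, and all other coordinates equal to $\frac12$. Then $f(x)=f(\one-x)=\gamma/2$, which proves part 3.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:norms}]
For a norm, $f(x)+f(\one-x)\ge f(\one)=1$. For the $q$-th smallest distance, $\omega(n)=1$ whenever $n>\ell-q$. If $q>\ell/2$, then one of $n$ and $\ell-n$ exceeds $\ell-q$. In both cases $\gamma=1$, and Theorem~\ref{thm:general} applies.
\qed\end{proof}

\subsection{Ordered Weighted Averages}
The next lemma turns a configuration of two agents into a lower bound for all rules.

\begin{lemma}\label{lem:force}
Let $d$ be a metric on two agents $u,v$ and a set of alternatives. Let the agents have aggregators $f_u,f_v$ with $\varepsilon=f_u(1,0,\dots,0)>0$. Let $S$ be a committee such that $d(u,s)\le d(u,c)$ for all $s\in S$ and $c\notin S$. Suppose a rule, possibly randomized and aware of the aggregators, has finite fairness ratio $\beta$ on electorates that use only $f_u$ and $f_v$. Then for every committee $T$,
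\[
\cost_v(S)\le\beta\max\{\cost_u(T),\cost_v(T)\}.
\]
\end{lemma}

\begin{proof}
Take $N-1$ copies of $u$ and one copy of $v$. Give them rankings consistent with $d$, with $S$ at the top for the copies of $u$. Let $\rho$ be the probability that the rule does not output $S$.

First put $S$ and the copies of $u$ at $0$ on the line, $v$ at $1$, and the other alternatives at $2$. This metric is also consistent. Under it, $S$ has total cost 1 and every other committee has total cost at least $2(N-1)\varepsilon$. Hence $\rho\le\beta/(2(N-1)\varepsilon)$.

Now use the metric $d$, with all copies of $u$ at one point, and take $k=1$. This gives $(1-\rho)\cost_v(S)\le\beta\max\{\cost_u(T),\cost_v(T)\}$. Let $N\to\infty$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:owa}]
Write $R=R(w)$.

\smallskip
\emph{Lower bound.} Fix a triple in \eqref{eq:families}. On the line, put $u$ at $0$ and $v$ at $a+b$. The alternatives are the members of two committees $S$ and $T$ that share $\ell-h$ members. Of the shared members, $p$ are at $a$, $r$ are at $-a$, and the rest are at $0$.

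For the first family, put $n$ members of $T\setminus S$ at $a+b$ and the other $h-n$ at $a$. Put all of $S\setminus T$ at $-a$. By \eqref{eq:layers},
\begin{align*}
\cost_u(T)&=a\,\omega(h+p+r)+b\,\omega(n),\\
\cost_v(T)&=a\big(\omega(\ell-h-p)+\omega(r)\big)+b\,\omega(\ell-n),\\
\cost_v(S)&=a\big(\omega(\ell-p)+\omega(h+r)\big)+b .
\end{align*}
This is the triple $aP(h,p,r)+bQ(n)$. For the second family, take $n=h$ and move $S\setminus T$ to $-(a+b)$. This adds $b\,\omega(h)$ to $\cost_v(S)$ and gives $aP(h,p,r)+bP(h,0,0)$.

In both cases no member of $S$ is farther from $u$ than any member of $T\setminus S$. Since $f(1,0,\dots,0)=w_\ell>0$, Lemma~\ref{lem:force} shows that every rule has fairness ratio at least $R$.

\smallskip
\emph{Upper bound.} Use the notation of Sect.~\ref{sec:notation}. Let $H=\{i:t_i\notin S\}$ and $h=|H|$. The triple $P(\ell,0,0)=(1,0,2)$ shows that $R\ge2$, so we may assume $T\ne S$, that is, $h\ge1$.

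Say that $(X,Z,Y)$ is \emph{dominated} by $(X',Z',Y')$ if $X'\le X$, $Z'\le Z$ and $Y'\ge Y$. Domination is preserved under nonnegative combinations. Let $K_h$ be the convex cone generated by
\[
P(h,p,r)\ \ (p+r\le\ell-h),\qquad Q(n)\ \ (n\le h),\qquad U=(1,0,1).
\]

\emph{Step 1: for each agent $v$, the triple $(f(x),f(z),f(y))$ is dominated by a point of $K_h$.}
Let $\mu=\min_{i\in H}x_i$, so that $\mu\ge\mu_u$. Lemma~\ref{lem:metric} and the triangle inequality give
\begin{equation}\label{eq:facts}
y_i\le\delta+\mu,\qquad y_i\le\delta+x_i,\qquad |z_i-\delta|\le x_i\qquad\text{for all }i.
\end{equation}
Also $y_i=z_i$ for $i\notin H$. For $0<\lambda<\delta$, define
\begin{align*}
X_\lambda&=\omega(\#\{i:x_i>\lambda\}),\\
Z_\lambda&=\omega(\#\{i:z_i\ge\delta-\lambda\})+\omega(\#\{i:z_i>\delta+\lambda\}),\\
Y_\lambda&=\omega(\#\{i:y_i\ge\delta-\lambda\})+\omega(\#\{i:y_i>\delta+\lambda\}),
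\end{align*}
and let $e=\int_\delta^\infty\omega(\#\{i:x_i>\lambda\})\,d\lambda$. By \eqref{eq:layers},
\[
f(x)=\int_0^\delta X_\lambda\,d\lambda+e,\qquad
f(z)\ge\int_0^\delta Z_\lambda\,d\lambda,\qquad
f(y)\le\int_0^\delta Y_\lambda\,d\lambda+e .
\]
The last inequality holds because $y\le x+\delta\one$, so the levels of $y$ above $2\delta$ contribute at most $e$. Thus $(f(x),f(z),f(y))$ is dominated by $eU+\int_0^\delta(X_\lambda,Z_\lambda,Y_\lambda)\,d\lambda$. The integrand is piecewise constant, so it suffices to dominate each of its values by a generator of $K_h$.

Fix $\lambda$ and let
\[
p=\#\{i\notin H:z_i<\delta-\lambda\},\qquad r=\#\{i\notin H:z_i>\delta+\lambda\}.
\]
Suppose first that $\lambda<\mu$. Then $x_i>\lambda$ for every $i\in H$. By \eqref{eq:facts}, the same holds for the $p+r$ indices just counted. So $X_\lambda\ge\omega(h+p+r)$. Counting only indices outside $H$ gives $Z_\lambda\ge\omega(\ell-h-p)+\omega(r)$. Since $y_i=z_i$ outside $H$, we have $Y_\lambda\le\omega(\ell-p)+\omega(h+r)$. The triple is dominated by $P(h,p,r)$.

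Suppose next that $\lambda\ge\mu$. By \eqref{eq:facts}, no $y_i$ exceeds $\delta+\lambda$, so $Y_\lambda\le\omega(\ell-p)$. Let $n=\#\{i:z_i<\delta-\lambda\}$, and note that $n\le h+p$. Then $X_\lambda\ge\omega(n)$ by \eqref{eq:facts}, and $Z_\lambda\ge\omega(\ell-n)$. If $n\le h$, the triple is dominated by $Q(n)$. If $n>h$, it is dominated by $P(h,n-h,0)$, because $p\ge n-h$.

\smallskip
\emph{Step 2: every $(X,Z,Y)\in K_h$ satisfies $Y\le R\max\{X,Z\}$.}
Maximize $Y$ over the nonnegative combinations of the generators, subject to $X\le1$ and $Z\le1$. The feasible region is bounded, because every generator has $X+Z>0$. The program has two constraints besides nonnegativity, so some optimal solution uses at most two generators. By homogeneity, it suffices to prove the inequality for such combinations. There are four cases, and in each a coefficient may be zero.
\begin{itemize}
\item \emph{A triple $P(h,p,r)$ and a triple $Q(n)$.} The inequality holds by the definition of $R$.
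\item \emph{Triples $Q(n)$ and $Q(n')$ with $n\le n'$.} The triple $Q(n')$ is dominated by $P(n',0,0)$. Replacing it gives a multiple of a triple in the first family of \eqref{eq:families}.
\item \emph{Triples $P(h,p,r)$ and $P(h,p',r')$ with $p+r\ge p'+r'$.} Since $\omega$ is nondecreasing, $P(h,p,r)$ is dominated by $P(h+1,p-1,r)$ if $p\ge1$, and by $P(h+1,p,r-1)$ if $r\ge1$. Apply $p'+r'$ such replacements to each of the two triples. With $h''=h+p'+r'$, they become $P(h'',p'',r'')$ for some $p'',r''$, and $P(h'',0,0)$. The combination is now a multiple of a triple in the second family of \eqref{eq:families}.
\item \emph{A combination $aG+bU$, where $G$ is another generator.} For some $n$, the first coordinate of $G$ is $\omega(n)$, the second is at least $\omega(\ell-n)$, and the third is at most $1+\omega(n)$. (For $P(h,p,r)$, take $n=h+p+r$.) Let $n^*=\max\{n,\ell-n\}\ge1$. Then $Y\le a+X$ and $\max\{X,Z\}\ge a\,\omega(n^*)$. Hence $Y\le(1+1/\omega(n^*))\max\{X,Z\}$. The factor $1+1/\omega(n^*)$ is the ratio of the triple $P(n^*,0,0)$, so it is at most $R$.
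\end{itemize}

\emph{Step 3: summing over agents.}
Let $W$ be a set of $k$ agents with the largest costs for $S$. The number $h$ does not depend on the agent. So by Step 1, the triple
\[
\Big(\sum_{v\in W}\cost_{\pi(v)}(T),\ \ \sum_{v\in W}\cost_v(T),\ \ \phi_k(S)\Big)
\]
is dominated by a point of $K_h$. Its first two coordinates are at most $\phi_k(T)$. Step 2 now gives $\phi_k(S)\le R\,\phi_k(T)$.
\qed\end{proof}

\begin{proof}[of Corollary~\ref{cor:concave}]
The increments of $\omega$ are $w_\ell\le\dots\le w_1$. So $\omega$ is convex and $\gamma=2\omega(\ell/2)$. Theorems~\ref{thm:general} and~\ref{thm:owa} give $R(w)\le1+1/\omega(\ell/2)$. The triple $P(\ell/2,0,0)$ has exactly this ratio.
\qed\end{proof}

\subsection{Private Aggregators}
\begin{proof}[of Theorem~\ref{thm:privdist}]
Apply Lemma~\ref{lem:metric}(c) to an agent $v$ and a committee $T$ that minimizes her cost. By Definition~\ref{def:agg},
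\[
\cost_v(S)-\min_T\cost_v(T)\le d(v,\pi(v))+\mu_{\pi(v)}-\mu_v .
\]
Neither $\pi$ nor the values $\mu_v$ depend on $T$, so summing over $v$ gives the first inequality. The second follows from $d(v,\pi(v))\le d(v,c)+d(\pi(v),c)$.

For the distortion bounds, it suffices to show that $d(u,v)\le\cost_u(T)+\cost_v(T)$ for all agents $u,v$ and all committees $T$. The first inequality then gives $\phi_N(S)\le3\phi_N(T)$. For norms, average $d(u,v)\le d(u,t)+d(v,t)$ over $t\in T$, and recall that each norm is at least the mean. If $q_u,q_v>\ell/2$, then the $q_u$ members closest to $u$ and the $q_v$ members closest to $v$ share a member $t$. Apply the triangle inequality at $t$.

For the lower bound, let two agents use the maximum, which belongs to both families. Take two blocks $A,B$ of $\ell$ alternatives each. The first agent ranks $A$ above $B$, and the second ranks $B$ above $A$. By symmetry, assume that the chosen committee meets $A$. Put the second agent and $B$ at $0$, the first agent at $1$, and $A$ at $2$. The chosen committee has total cost 3, while $B$ has total cost 1.
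\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:privfair}]
For $\ell=1$ there is only one aggregator, and Corollary~\ref{cor:norms} applies. Let $\ell\ge2$ and $\alpha=3-4/\ell$, so that $\alpha\ge1$.

\smallskip
\emph{Upper bound.} Use the notation of Sect.~\ref{sec:notation}. For a nonempty set $J$ of indices, let $x_J$ and $z_J$ be the averages of $x$ and $z$ over $J$. Let $\bar x$ be the mean of $x$, and let $z^*_j$ be the average of the $j$ largest coordinates of $z$. We claim that for $j=|J|$,
\begin{equation}\label{eq:major}
\delta+x_J\le2\bar x+\alpha z^*_j .
\end{equation}
We use only the triangle inequalities $\delta\le x_i+z_i$ and $x_i\le\delta+z_i$. If $j=\ell$, the claim follows from $\delta\le\bar x+z^*_\ell$. Otherwise let $J'$ be the complement of $J$ and let $\theta=j/\ell$, so that $\bar x=\theta x_J+(1-\theta)x_{J'}$.

If $\theta\le\frac12$, then
\begin{align*}
\delta+x_J&\le\delta+2\theta x_J+(1-2\theta)(\delta+z_J)\\
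&\le2\theta x_J+(2-2\theta)(x_{J'}+z_{J'})+(1-2\theta)z_J\\
&\le2\bar x+(3-4\theta)z^*_j .
\end{align*}
The last step uses $|J'|\ge j$, which gives $z_{J'}\le z^*_j$. Since $\theta\ge1/\ell$, this proves \eqref{eq:major}.

If $\frac12<\theta<1$, use $\delta\le(2\theta-1)(x_J+z_J)+(2-2\theta)(x_{J'}+z_{J'})$ to get
\[
\delta+x_J\le2\bar x+(2\theta-1)z_J+(2-2\theta)z_{J'} .
\]
The last two terms form a weighted sum of the $z_i$. Each weight lies in $[0,2/\ell]$, and the weights add up to $1\le2j/\ell$. The weighted sum is therefore at most $2/\ell$ times the sum of the $j$ largest $z_i$, that is, at most $2\theta z^*_j$. Since $2\theta\le2-2/\ell\le\alpha$, this again proves \eqref{eq:major}.

By Lemma~\ref{lem:metric}(b) and \eqref{eq:major}, for every $j$ the sum of the $j$ largest entries of $y$ is at most the corresponding sum for $2\bar x\one+\alpha z$. Ky Fan's theorem and the bound $\bar x\le f_u(x)$ give
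\[
\cost_v(S)\le f_v(2\bar x\one+\alpha z)\le2\bar x+\alpha f_v(z)\le2\,\cost_{\pi(v)}(T)+\alpha\,\cost_v(T).
\]
Summing over any $k$ agents yields $\phi_k(S)\le(5-4/\ell)\phi_k(T)$.

\smallskip
\emph{Lower bound.} Let $u$ use the mean and let $v$ use the maximum. Set $g=1-2/\ell\ge0$. On the line, put an alternative $t$ at $-1$, the agent $v$ at $0$, a set $A$ of $\ell-1$ alternatives at $1$, the agent $u$ at $1+g$, and an alternative $c$ at $3+2g$. Let $S=A\cup\{c\}$ and $T=A\cup\{t\}$. Both $c$ and $t$ are at distance $2+g$ from $u$, and $A$ is closer, so Lemma~\ref{lem:force} applies. We have
\[
\cost_u(T)=g+\frac2\ell=1,\qquad\cost_v(T)=1,\qquad\cost_v(S)=3+2g=5-\frac4\ell .
\]
Hence every rule has fairness ratio at least $5-4/\ell$.
\qed\end{proof}

\end{document}
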